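# The Exact Minimax Risk of Asynchronous Federated Stochastic Optimization with Heterogeneous Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated learning (FL), clients with different objectives report stale stochastic gradients at unknown and unequal rates. For smooth, strongly convex objectives, Iakovidou and Kim proved an $\mathcal O(1/K)$ bound on the mean squared error after $K$ iterations. Its constant grows quadratically with the mean delay of the slowest client. We determine the best possible constant in their model. The minimax error is $(1+o(1))\,\bar q\sigma^2/(nM\mu^2K)$, where $\bar q$ is the average delay, $n$ the number of clients, and $M$ the number of gradients per report. The last iterate of an accelerated method attains this value without knowing the client rates or the noise level. It does so once $K$ exceeds, by logarithmic factors, the largest mean delay plus $\sqrt\kappa$ times the root mean square delay, where $\kappa$ is the condition number. For zero-respecting methods this threshold is optimal up to logarithms. Under mild regularity at the solution, an averaged version attains the Cramér–Rao value of each individual instance.

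## 1 Introduction

In federated learning, $n$ clients and a server cooperate to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only client $i$ can sample gradients of $f_i$. Asynchrony keeps fast clients busy, but it also makes gradients stale and over-represents the clients that report often.

Iakovidou and Kim [1] study the following model. At each iteration, client $i$ completes a round of $M$ gradient evaluations with probability $p_i$, or the server aggregates with probability $p_s$. For $L$-smooth, $\mu$-strongly convex $f_i$ and gradient variance $\sigma^2$, their main theorem bounds the mean squared error of their method AREA by
$$\mathcal O\Big(\frac{p_s\,(1+(1-1/M)\kappa)\,\sigma^2}{p_{\min}^2MK}\Big)\tag{2}$$
plus terms of order $K^{-3/2}$ and $K^{-2}$ that grow with data heterogeneity. Here $\kappa=L/\mu$, $p_{\min}=\min\{p_s,\min_ip_i\}$, and powers of $\mu$ are suppressed.

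For deterministic computation times, the optimal noise term is known up to constant and logarithmic factors [2, 3]. Such results leave open whether staleness and unknown rates cost any statistical efficiency. We show that they cost none, and we determine how long the run must be for this to hold.

Let $q_i=1/p_i$ be the mean delay of client $i$, and let $\sigma_i^2$ bound its gradient variance. Our results are stated in terms of
$$V\triangleq\frac1{n^2M\mu^2}\sum_{i=1}^nq_i\sigma_i^2,\qquad T\triangleq q_{\max}+\sqrt\kappa\,q_{\rm rms},\qquad q_{\rm rms}^2\triangleq\frac1n\sum_{i=1}^n q_i^2 .\tag{3}$$
With equal variances, $V=\bar q\sigma^2/(nM\mu^2)$.

**Contributions.** We introduce Windowed Exact AVEraging (WEAVE) and prove the following.

- Under the assumptions of [1], the last iterate has error at most $(1+o(1))V/K$ once $K$ exceeds $T$ by logarithmic factors (Theorem 5). The bound does not involve data heterogeneity.
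- No method has a smaller leading constant (Theorem 6). For $K\ll T/\sqrt{\log 2n}$, no zero-respecting method can guarantee even $\mathcal O(V/K)$ (Theorem 8).
- With averaging, the leading constant improves from $V$ to the Cramér–Rao value of the given instance (Theorem 10).

*Table 1: Leading term of the mean squared error for heterogeneous, strongly convex, smooth objectives. The first two rows suppress some dependence on $\mu$ and $L$.*

| Reference | Delays | Leading term |
|---|---|---|
| AREA [1] | random, unbounded | (2) |
| sIAG [4] | bounded by $\tau$ | $\mathcal O((1+\tau)\sigma^2/(nK))$ |
| Accelerated Malenia SGD [2, 3] | deterministic, equal to $q_i$ | $\tilde{\mathcal O}(V/K)$, for $K=\tilde\Omega(\sqrt\kappa\,q_{\max})$ |
| Theorems 5 and 6 | random, unbounded | $(1+o(1))V/K$, for $K=\tilde\Omega(T)$ |
| Theorem 10 | random, unbounded | $(1+o(1))\operatorname{tr}(H^{-1}\Sigma H^{-1})/K$ |

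**Notation:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $[x]_j$ for coordinate $j$ of $x$. The solution of (1) is $x^\star$. Tildes on $\mathcal O$ and $\Omega$ hide logarithmic factors.

## 2 Related Work

**Asynchronous FL.** AREA [1] and sIAG [4] remove participation bias by keeping each client's latest contribution. FedAU [5] estimates participation probabilities and reweights updates, and FedStale [6] combines fresh and stale updates. We use an estimator of the SAGA type [7] with estimated weights. Glasgow and Wootters [8] previously combined SAGA with memoryless arrivals. The local step of length $1/\mu$ appears in stochastic MISO [9].

**Optimal time complexity.** The closest results are those of Tyurin and Richtárik [2] and Tyurin [3]. With deterministic times $q_i$ and $M=1$, they reach function gap $\varepsilon$ in time $\tilde{\mathcal O}(\sqrt\kappa\,q_{\max}+\bar q\sigma^2/(n\mu\varepsilon))$. This is optimal up to logarithms when only the average $f$ is assumed $L$-smooth. As in [1], we assume that each $f_i$ is $L$-smooth and $\mu$-strongly convex, which permits $q_{\rm rms}$ in place of $q_{\max}$.

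**Statistical efficiency.** Iterate averaging is asymptotically efficient on one machine [10], in asynchronous optimization with a common data distribution [11], and in synchronous local SGD [12]. We know of no earlier result with the exact constant when heterogeneous objectives, unknown unequal rates and unbounded staleness occur together.

**Proof techniques.** Our potential is modeled on those of the triple momentum method and the information-theoretic exact method [13, 14]. Querying at a predicted average is the optimistic form of acceleration [15]. Refreshing different summands at different frequencies is the idea of gradient sliding [16]. The anchor term in (5) below was suggested by passivity arguments for delayed control [17]. Theorem 6 uses the van Trees inequality [18]. Theorem 8 combines the split chain of [19] with the randomized masking of [20].

## 3 WEAVE: A Statistically Efficient Asynchronous Method

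An iteration consists of at most one client report and the server's reply. The client then starts its next round, in which it makes $M$ calls to the following oracle.

**Assumption 1.** A call by client $i$ at $x$ returns $g_i(x)$ with $\mathbb Eg_i(x)=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma_i^2$. Each call uses fresh randomness, independent of the order of reports.

The inputs of WEAVE are $\mu$, $L$, a budget of $K$ iterations, a point $x_0$, a bound $R\ge\|x_0-x^\star\|$, and two accuracy parameters $\eta$ and $\lambda$. Set
$$K_0=\lceil\eta K\rceil,\qquad N=K-2K_0,\qquad B=\lambda^2/\eta^3,\qquad\theta=3\lambda/K_0 .$$
Unless stated otherwise, let $K_1=K_0$. For $t\ge1$ define
$$a_t=\theta(1+\theta)^{\min\{t,K_1\}-1},\quad A_t=A_{t-1}+a_t,\quad \theta_t=\frac{a_t}{A_t},\quad\Gamma_t=\Gamma_{t-1}+2a_tA_t,\tag{4}$$
with $A_0=1$ and $\Gamma_0=2(1+\theta)/(2+\theta)$. Client $i$ has a query point $w_i$, an anchor $c_i$ and a memory $r_i$. We write $\bar r=\frac1n\sum_ir_i$.

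**Algorithm 1: WEAVE (server)**

1. *Pilot.* For $K_0$ iterations, answer every report with $x_0$, and count the number $N_i$ of reports from client $i$. If some $N_i\le1$, return $x_0$.
2. Set $\hat q_i=K_0/N_i$. Let $\tau_i$ be the least power of two that is at least $B\hat q_i$, and let $\beta_i=4\kappa\tau_i/n$. Let $r_i$ be the mean of client $i$'s pilot reports other than its first. Set $z_0=y_0=c_i=w_i=x_0$.
3. For $t=1,\dots,N$:
   - *Active step.* Take the next iteration. If client $i$ reports $\varphi$, set $v_t=\bar r+\frac{\hat q_i}{n}(\varphi-r_i)$. If no client reports, set $v_t=\bar r$. Compute $z_t$ and $y_t$ from
   $$z_t=(1-\theta_t)z_{t-1}+\theta_tv_t+\theta_t^2\sum_{i=1}^n\beta_i(c_i-z_t),\qquad \Gamma_ty_t=\Gamma_{t-1}y_{t-1}+2a_tA_tz_t.\tag{5}$$
   - *Handover (for $t<N$).* For every $i$ such that $\tau_i$ divides $t$, compute
   $$c_i=\frac1{\tau_i}\sum_{u=t-\tau_i+1}^tz_u,\qquad w_i=\frac{\Gamma_ty_t+(\Gamma_{t+\tau_i}-\Gamma_t)c_i}{\Gamma_{t+\tau_i}}.\tag{6}$$
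   Suspend active steps until each of these clients has reported once. Answer that report with the new $w_i$, and update $\bar r$.
4. Return the projection $\hat x_K$ of $z_N$ onto the ball of radius $R$ around $x_0$. If the budget runs out first, return $x_0$.

**Algorithm 2: WEAVE (client $i$)**

1. In each round, average $M$ stochastic gradients at the current query point $w_i$ to obtain $\hat g$. Report $\varphi=w_i-\hat g/\mu$.
2. At a handover, replace $r_i$ by the mean of all reports made since $r_i$ was last set, including the present one. Then switch to the new query point.

Client $i$ therefore keeps one query point for a *window* of $\tau_i$ active steps. That point predicts the value of $y$ at the end of the window. The pull toward $c_i$ in (5) compensates for errors in this prediction.

**Remark 2.** As in AREA, clients can store their own memories and send only differences. Clients with equal $\tau_i$ share $c_i$ and $w_i$, so the server stores $\mathcal O(\log K)$ vectors. The server never samples or interrupts a client. It waits during handovers, and those iterations count toward $K$.

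## 4 Theoretical Results

We use the probabilistic model of [1]. The events $J_1,J_2,\dots\in[n]\cup\{s\}$ are IID, and $J_k=i$ means that client $i$ reports at iteration $k$. This has probability $p_i>0$. WEAVE needs no aggregation trigger, so $J_k=s$ is simply an iteration without a report. We keep these iterations so that $K$ has the same meaning as in (2).

**Assumption 3 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4 (Strong convexity).** Every $f_i$ is $\mu$-strongly convex.

### 4.1 Results for the last iterate

Our main result is proved in Appendix B.

**Theorem 5.** *Let Assumptions 1, 3 and 4 hold. Let $\eta\in(0,1/8]$ and $\lambda\ge\log(8n\kappa K)$, and suppose that $K\ge144\,\lambda^3T/\eta^4$. Then the output of WEAVE satisfies*
$$\mathbb E\|\hat x_K-x^\star\|^2\le(1+100\eta)\frac VK+R^2e^{-\lambda}.$$

**Choice of parameters.** The method does not use $p_i$, $\sigma_i$ or $T$. For $\lambda\ge8$, the choice $\eta=1/\lambda$ gives the factor $1+100/\lambda$ whenever $K\ge144\lambda^7T$. A crude value of $R$ suffices, since it affects the required $\lambda$ only logarithmically.

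**Comparison with existing methods.** We have $\bar q\le1/p_{\min}$ and $p_s\ge p_{\min}$. The leading term therefore improves on (2) by a factor of order at least $n(1+(1-1/M)\kappa)$, and the heterogeneity terms of [1] disappear. Compared with [2, 3], the unspecified constant and logarithmic factors in the noise term become $1+o(1)$. The threshold $T$ is also smaller than $\sqrt\kappa\,q_{\max}$ by a factor that can reach order $\min\{\sqrt n,\sqrt\kappa\}$.

**Scope.** Theorem 5 concerns a new method in the model of [1], and makes no claim about AREA itself. Unlike AREA, WEAVE needs the horizon $K$ and the bound $R$, and it uses its $M$ gradients as a minibatch. We have not optimized the powers of $\lambda$ and $\eta$.

### 4.2 Lower bounds

A *method* may be randomized, may know the $p_i$, may choose the $M$ queries of a round adaptively, and may send arbitrary messages. Its output depends only on rounds completed within $K$ iterations. The two lower bounds are proved in Appendices C and D.

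**Theorem 6.** *Let $\mu I\preceq H\preceq LI$ and $\Sigma_i\succeq0$, and suppose that $\Sigma\triangleq\frac1{n^2M}\sum_iq_i\Sigma_i$ is invertible. Consider $f_i(x)=\frac12\langle x,Hx\rangle-\langle\nu_i,x\rangle$ with additive gradient noise $\mathcal N(0,\Sigma_i)$. For every method there are $\nu_1,\dots,\nu_n$ with $\|x_0-x^\star\|\le R$ and*
$$\mathbb E\|\hat x_K-x^\star\|^2\ge\operatorname{tr}\Big[\big(KH\Sigma^{-1}H+\pi^2dR^{-2}I\big)^{-1}\Big].$$

Let $\mathcal R_K$ be the minimax mean squared error over all instances that satisfy Assumptions 1, 3 and 4 and have $\|x_0-x^\star\|\le R$.

**Corollary 7.** *Suppose $0<V\le KR^2$, and let $\lambda=\log(8n\kappa K)+2\log(KR^2/V)$. There is a universal constant $C$ such that, for $K\ge C\lambda^3T$,*
$$\Big|\frac{K\mathcal R_K}{V}-1\Big|\le C\Big(\frac{\lambda^3T}{K}\Big)^{1/4}+\frac{CV}{KR^2}.$$

*Proof.* For the upper bound, apply Theorem 5 with $\eta=(144\lambda^3T/K)^{1/4}$. For the lower bound, Theorem 6 with $d=1$, $H=\mu$ and $\Sigma_i=\sigma_i^2$ gives $\mathcal R_K\ge V/(K+\pi^2V/R^2)$. This instance extends to any dimension by adding noiseless coordinates with a known minimizer. ∎

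Now let $x_0=0$. A method is *zero-respecting* if each query, message and output is supported on coordinates that its author has already seen to be nonzero in a message or an oracle answer. Both AREA and WEAVE are zero-respecting.

**Theorem 8.** *There is a universal constant $c>0$ with the following property. Let $n\ge2$, $\Lambda=\log_2(2n)$ and $\sigma>0$. Fix any $p_i$, $\mu$, $L$, $M$, and any $K\le cT/\sqrt\Lambda$. Then there are $\sigma_i\in\{0,\sigma\}$, not all zero, and an instance satisfying Assumptions 1, 3 and 4 with $\|x^\star\|^2\le TV/K^2$, on which every zero-respecting method has*
$$\mathbb E\|\hat x_K-x^\star\|^2\ge\frac{cT}{\sqrt\Lambda\,K}\cdot\frac VK.$$
*If the $p_i$ are equal, one can take $\sigma_i=\sigma$ for all $i$.*

**Optimality of the threshold.** Consider any zero-respecting guarantee of order $V/K$ whose threshold depends on the rates and on $\kappa$. By Theorem 8, that threshold cannot be smaller than $T$ by more than logarithmic factors. This holds for every rate profile.

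### 4.3 Results for individual instances

The value $V$ corresponds to noise that lies entirely in directions of curvature $\mu$. The next assumption allows the method to adapt to the actual curvature.

**Assumption 9 (Regularity at the solution).** The Hessian $H=\nabla^2f(x^\star)$ exists, and $\|\nabla f(x)-H(x-x^\star)\|\le L_2\|x-x^\star\|^2$ for some $L_2$ and all $x$. The covariance $\Sigma_i(x)$ of $g_i(x)$ is continuous at $x^\star$.

*Averaged WEAVE* makes four consecutive runs from $x_0$, all with $\eta=1/\log K$ and $\lambda=\log^2K$.

- The first three runs have budget $\lceil\eta K\rceil$ each. Let $x^\circ$ be a member of the closest pair among their outputs.
- The fourth run uses the remaining budget and $K_1=\infty$. Let $\bar y$ be the average of its iterates $y_t$ over $K_0<t\le N$, or $x_0$ if the run aborts.

The output $\tilde x_K$ is the projection of $\bar y$ onto the ball of radius $K^{-1/8}$ around $x^\circ$.

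**Theorem 10.** *Let Assumptions 1, 3, 4 and 9 hold, and let $\Sigma=\frac1{n^2M}\sum_iq_i\Sigma_i(x^\star)$. Then*
$$\limsup_{K\to\infty}K\,\mathbb E\|\tilde x_K-x^\star\|^2\le\operatorname{tr}(H^{-1}\Sigma H^{-1}).$$

The proof is in Appendix E. The constant matches Theorem 6. It is at most $V$ and can be as small as $V/\kappa^2$. The method does not estimate $H$ or $\Sigma$, and the proof needs only second moments of the noise.

## 5 Conclusion

In the asynchronous model of [1], the minimax risk is asymptotically $V/K$. This is the risk of estimating an average of Gaussian means from the same reports. Staleness, unknown rates, heterogeneity and poor conditioning therefore cost nothing in the leading constant. For zero-respecting methods, the time needed to reach this regime is $T$ up to logarithmic factors. The optimal second-order term remains open, as does an extension of Theorem 8 to arbitrary methods.

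## References

[1] C. Iakovidou, K. Kim. Asynchronous federated stochastic optimization for heterogeneous objectives under arbitrary delays. arXiv:2405.10123.

[2] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[3] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483.

[4] X. Wang, C. Jin, H.-T. Wai, Y. Gu. Linear speedup of incremental aggregated gradient methods on streaming data. arXiv:2309.04980.

[5] S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. arXiv:2306.03401.

[6] A. Rodio, G. Neglia. FedStale: leveraging stale client updates in federated learning. arXiv:2405.04171.

[7] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

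[8] M. Glasgow, M. Wootters. Asynchronous distributed optimization with stochastic delays. AISTATS, 2022.

[9] A. Bietti, J. Mairal. Stochastic optimization with variance reduction for infinite datasets with finite-sum structure. arXiv:1610.00970.

[10] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.

[11] J. Duchi, S. Chaturapruek, C. Ré. Asynchronous stochastic convex optimization. arXiv:1508.00882.

[12] X. Li, J. Liang, X. Chang, Z. Zhang. Statistical estimation and online inference via local SGD. COLT, 2022.

[13] B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett., 2018.

[14] A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. Math. Program., 2023.

[15] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

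[16] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl., 2022.

[17] G. Niemeyer, J.-J. Slotine. Stable adaptive teleoperation. IEEE J. Oceanic Eng., 1991.

[18] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[19] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[20] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

## Appendix A: Derivation of iterates

WEAVE commutes with translations, so in Appendices A, B and E we take $x^\star=0$. For the analysis, we let the method complete all $N$ active steps even if it exceeds its budget. Define
$$\Phi_i(x)=x-\frac{\nabla f_i(x)}\mu,\qquad D_i(x)=\frac{f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle}{\mu}-\frac{\|x\|^2}2.$$
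The function $D_i$ is convex, $\kappa$-smooth and nonnegative, with $D_i(0)=0$. Moreover, $\Phi_i=\Phi_i(0)-\nabla D_i$ and $\sum_i\Phi_i(0)=0$.

A report of client $i$ equals $\Phi_i(w_i)$ plus centered noise of variance at most $s_i^2\triangleq\sigma_i^2/(M\mu^2)$. In this notation, $V=n^{-2}\sum_iq_is_i^2$.

Let $w_{i,t},c_{i,t},r_{i,t}$ be the values in force at active step $t$. Let $w^-_{i,t}$ be the query point of the preceding window, or $x_0$ during the first window. Define
$$\Delta_{i,t}=\nabla D_i(w_{i,t})-\nabla D_i(w^-_{i,t}),\qquad\zeta_{i,t}=r_{i,t}-\Phi_i(w^-_{i,t}),\qquad\epsilon_t=v_t-\frac1n\sum_i\Phi_i(w_{i,t}).$$
Thus $\zeta_{i,t}$ is the mean noise of the reports that formed $r_{i,t}$.

Put $S_t=A_tz_t$. Multiplying the first equation in (5) by $A_t$ gives
$$S_t-S_{t-1}=-\frac{a_t}n\sum_i\nabla D_i(w_{i,t})+a_t\epsilon_t+\frac{a_t^2}{A_t}\sum_i\beta_i(c_{i,t}-z_t).$$
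We also have
$$\|S_t\|^2-\|S_{t-1}\|^2=2\langle S_t-S_{t-1},S_t\rangle-\|S_t-S_{t-1}\|^2,$$
$$2a_t\langle\epsilon_t,S_t-S_{t-1}\rangle-\|S_t-S_{t-1}\|^2\le a_t^2\|\epsilon_t\|^2 .$$
Combining the three relations yields
$$\|S_t\|^2-\|S_{t-1}\|^2\le\frac1n\sum_iW_{i,t}+2a_t\langle\epsilon_t,S_{t-1}\rangle+a_t^2\|\epsilon_t\|^2,\tag{7}$$
where
$$W_{i,t}\triangleq-2a_tA_t\langle\nabla D_i(w_{i,t}),z_t\rangle+8\kappa\tau_ia_t^2\langle c_{i,t}-z_t,z_t\rangle .$$

Finally, (4) implies that $\Gamma_t\ge A_t^2$ and $\theta_t\le\theta$. It also implies that $a_t$ and $A_t$ are nondecreasing and grow by a factor of at most $1+\theta$ per step.

## Appendix B: Proof of Theorem 5

### B.1 Preliminaries

The hypotheses give $\lambda\ge2$ and $K_0\ge144\lambda BT$. Hence $\theta\le1/(48BT)\le\eta$. Call the pilot *good* if $|N_i-p_iK_0|\le\sqrt{6\lambda p_iK_0}$ for all $i$. Put
$$\delta_i=p_i\hat q_i-1,\qquad h=\frac1n\sum_i\delta_i^2\tau_i,\qquad\tau_{\rm rms}^2=\frac1n\sum_i\tau_i^2.$$

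**Lemma 11.** *The pilot is good with probability at least $1-2ne^{-2\lambda}$. For a good pilot,*
$$\delta_i^2\le8\theta q_i\le\eta^2,\qquad Bq_i/2\le\tau_i\le4Bq_i,\qquad N_i-1\ge B,\tag{8}$$
$$\theta\tau_i\le\tfrac14,\qquad\kappa\theta^2\tau_{\rm rms}^2\le\tfrac1{128},\qquad\kappa\theta h\le\tfrac\eta{64}.\tag{9}$$
*Given a good pilot, the budget is exceeded with probability at most $e^{-2\lambda}$.*

*Proof.* The relative deviation allowed in a good pilot is $\sqrt{6\lambda q_i/K_0}=\sqrt{2\theta q_i}\le1/2$. The multiplicative Chernoff bound gives the first claim. On a good pilot, $|\delta_i|$ is at most twice this deviation and $\hat q_i\in[2q_i/3,2q_i]$, which gives (8).

The three quantities in (9) are then at most $4B\theta T$, $16B^2\theta^2T^2$ and $32B\theta^2T^2$. Now use $B\theta T\le1/48$ and $1/B\le\eta$.

In a handover, the wait for client $i$ is geometric with mean $q_i$. It exceeds $3\lambda q_i$ with probability at most $e^{1-3\lambda}$. There are at most $nK$ such waits. So with probability at least $1-e^{-2\lambda}$, each is at most $3\lambda q_i\le6\lambda\tau_i/B$.

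The $\tau_i$ take at most $1+\log_2K\le2\lambda$ distinct values, and a value $\tau$ takes part in at most $N/\tau$ handovers. All handovers together therefore last at most $12\lambda^2N/B\le12\eta^3K\le K_0$ iterations. Since $K_0+N+K_0=K$, the budget suffices. ∎

Through Lemma 14, we condition on the events $J_1,\dots,J_{K_0}$ of a good pilot.

### B.2 The effect of stale query points

The next lemma holds on every sample path.

**Lemma 12.** *For every $i$ and $1\le t\le N$,*
$$\sum_{u=1}^tW_{i,u}\le\Gamma_0D_i(x_0)+8\kappa\theta^2\tau_i^2\|x_0\|^2+32\kappa\theta^3\tau_i^2\sum_{1\le u<\min\{t,K_1\}}\|S_u\|^2-\sum_{u=1}^t\frac{A_u^2\|\Delta_{i,u}\|^2}{8\kappa\tau_i}.$$

*Proof.* We drop the index $i$. Let $t'$ be the end of the window containing $t$. For this proof only, set $z_u=0$ for $t<u\le t'$, and extend $y_u$ by the second equation in (5). Then $W_u=0$ for these $u$. The anchors and query points up to $t'$ are unchanged.

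Consider a window $(s,e]$, where $e=s+\tau$. Let it have query point $w$, preceding query point $w^-$ and anchor $c$, and put $G=\nabla D(w)$. Smoothness and convexity give
$$D(y_e)\le D(w)+\langle G,y_e-w\rangle+\tfrac\kappa2\|y_e-w\|^2,$$
$$D(w)\le D(y_s)+\langle G,w-y_s\rangle-\tfrac1{2\kappa}\|G-\nabla D(y_s)\|^2,$$
$$D(w)\le\langle G,w\rangle .$$
Add these inequalities with weights $\Gamma_e$, $\Gamma_s$ and $\Gamma_e-\Gamma_s$. Put $E=\frac\kappa2\Gamma_e\|y_e-w\|^2$. Since $\Gamma_ey_e-\Gamma_sy_s=\sum_{u\in(s,e]}2a_uA_uz_u$, we obtain
$$-\sum_{u\in(s,e]}2a_uA_u\langle G,z_u\rangle\le\Gamma_sD(y_s)-\Gamma_eD(y_e)+E-\frac{\Gamma_s}{2\kappa}\|G-\nabla D(y_s)\|^2.\tag{10}$$

Let $E^-=\frac\kappa2\Gamma_s\|y_s-w^-\|^2$. This is the value of $E$ for the preceding window, and it is zero for the first window. We have $\|\Delta\|^2\le2\|G-\nabla D(y_s)\|^2+2\kappa^2\|y_s-w^-\|^2$. By (9), we also have $A_u^2\le(1+\theta)^{2\tau}A_s^2\le2\Gamma_s$ on the window. Therefore
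$$-\frac{\Gamma_s}{2\kappa}\|G-\nabla D(y_s)\|^2\le E^--\frac{\Gamma_s}{4\kappa}\|\Delta\|^2\le E^--\sum_{u\in(s,e]}\frac{A_u^2\|\Delta\|^2}{8\kappa\tau}.\tag{11}$$

By (6), $\Gamma_e(y_e-w)=\sum_{u\in(s,e]}2a_uA_u(z_u-c)$. The Cauchy–Schwarz inequality and $A_u^2\le\Gamma_e$ give
$$2E\le4\kappa\tau\sum_{u\in(s,e]}a_u^2\|z_u-c\|^2.\tag{12}$$

Sum (10) and (11) over the windows up to $t'$. Each $E$ appears at most twice. The anchor part of $W_u$ equals
$$4\kappa\tau a_u^2\big(\|c\|^2-\|z_u\|^2-\|z_u-c\|^2\big),$$
and its last term cancels the right-hand side of (12). Since $D\ge0$, it follows that
$$\sum_{u\le t}W_u\le\Gamma_0D(x_0)-\sum_{u\le t}\frac{A_u^2\|\Delta_u\|^2}{8\kappa\tau}+4\kappa\tau\sum_{u\le t'}a_u^2\big(\|c_u\|^2-\|z_u\|^2\big).$$

It remains to bound the last sum. In the first window, $\sum_ua_u^2\|c_u\|^2\le2\theta^2\tau\|x_0\|^2$. In a later window $(s,e]$, Jensen's inequality gives
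$$\sum_{u\in(s,e]}a_u^2\|c\|^2\le\sum_{u\in(s-\tau,s]}a_{u+2\tau}^2\|z_u\|^2.$$
The last sum is thus at most $2\theta^2\tau\|x_0\|^2+\sum_{1\le u<t}(a_{u+2\tau}^2-a_u^2)\|z_u\|^2$.

The difference $a_{u+2\tau}^2-a_u^2$ vanishes for $u\ge K_1$. For other $u$ it is at most $(e^{4\theta\tau}-1)a_u^2\le8\theta^3\tau A_u^2$. This proves the lemma. ∎

### B.3 The effect of noise and estimated rates

Let $\mathcal F_{t-1}$ be generated by all events and completed rounds before active step $t$. The past determines whether an iteration is active. Hence the event $J$ at active step $t$ has the law of $J_1$ given $\mathcal F_{t-1}$. Define
$$Q_t=\frac1n\sum_i\frac{\mathbb E\|\Delta_{i,t}\|^2}{\tau_i},\qquad b'_t=-\frac1n\sum_i\delta_i\Delta_{i,t},\qquad b''_t=-\frac1n\sum_i\delta_i\zeta_{i,t}.$$
All second moments below are finite by induction on $t$, because the maps $\Phi_i$ are Lipschitz.

**Lemma 13.** *We have $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=b'_t+b''_t$ and $\mathbb E\|\zeta_{i,t}\|^2\le2s_i^2/B$. Furthermore,*
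$$\mathbb E\|b'_t\|^2\le hQ_t,\qquad\mathbb E\|b''_t\|^2\le\frac{24\eta^2V}K,\qquad\mathbb E\|\epsilon_t\|^2\le(1+3\eta)V+(4\tau_{\rm rms}^2+2h)Q_t .$$

*Proof.* Let $\xi_t$ be the noise in the report at active step $t$. Since $\Phi_i(w_{i,t})-r_{i,t}=-\Delta_{i,t}-\zeta_{i,t}$,
$$\epsilon_t=\frac{\hat q_J}n\big(\xi_t-\Delta_{J,t}-\zeta_{J,t}\big)+\frac1n\sum_i(\Delta_{i,t}+\zeta_{i,t}),\tag{13}$$
where the first term is zero if $J=s$. Taking the conditional expectation gives the first claim. The bound on $b'_t$ follows from Cauchy–Schwarz.

Next, condition on the entire event sequence. This fixes the set of reports averaged in each $\zeta_{i,t}$, and different clients have disjoint sets. The report noises, ordered by completion time, remain martingale differences. So the $\zeta_{i,t}$ are orthogonal in $L^2$ across $i$. Also, the conditional second moment of $\zeta_{i,t}$ is at most $s_i^2$ divided by the number of reports averaged.

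For the pilot, this number is at least $B$. For a window, it is at least $1+X$, where $X\sim\mathrm{Bin}(\tau_i,p_i)$ counts the reports at active steps and the extra report is the handover. We have $\mathbb E(1+X)^{-1}\le1/(p_i\tau_i)\le2/B$. Hence $\mathbb E\|\zeta_{i,t}\|^2\le2s_i^2/B$, and by (8),
$$\mathbb E\|b''_t\|^2=\frac1{n^2}\sum_i\delta_i^2\,\mathbb E\|\zeta_{i,t}\|^2\le\frac{16\theta V}B\le\frac{48\eta^2V}{\lambda K}\le\frac{24\eta^2V}K.$$

Finally, the conditional variance of $\epsilon_t$ is at most the conditional second moment of the first term in (13). Since $p_i\hat q_i^2\le(1+\eta)^2q_i$,
$$\mathbb E\|\epsilon_t\|^2\le\frac{(1+\eta)^2}{n^2}\sum_iq_i\Big(s_i^2+\frac{4s_i^2}B+2\,\mathbb E\|\Delta_{i,t}\|^2\Big)+2hQ_t+\frac{48\eta^2V}K .$$
The terms involving $s_i^2$ or $V$ total at most $(1+3\eta)V$. For the terms involving $\Delta_{i,t}$, use $(1+\eta)^2\le2$ and $q_i\tau_i/n\le\tau_i^2/n\le\tau_{\rm rms}^2$. ∎

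### B.4 Convergence of squared norms

**Lemma 14.** *Let $V'=(1+27\eta)V$ and $K_1\in\{K_0,\infty\}$. For $t\le\min\{K_1,N\}$,*
$$\mathbb E\|z_t\|^2\le2\kappa R^2(1+\theta)^{-t}+\theta V'.\tag{14}$$
*If $K_1=K_0$, then also*
$$\mathbb E\|z_N\|^2\le e^{2\eta}\Big(2\kappa R^2e^{-2\lambda}+\frac{(1+\theta)V'}{N-K_0}\Big).\tag{15}$$

*Proof.* Let $Z_t=\mathbb E\|S_t\|^2$. Lemma 13 and Young's inequality give
$$2a_t\mathbb E\langle\epsilon_t,S_{t-1}\rangle\le\frac{A_t^2Q_t}{16\kappa}+16\kappa h\theta_t^2Z_{t-1}+\frac\eta KZ_{t-1}+24\eta Va_t^2.$$
Lemma 13 and (9) give
$$a_t^2\,\mathbb E\|\epsilon_t\|^2\le(1+3\eta)Va_t^2+\frac{A_t^2Q_t}{16\kappa}.$$

Sum (7), take expectations, and apply Lemma 12. The terms in $Q_u$ cancel. Since $\Gamma_0\le4/3$, the initial terms total at most $(1+\frac23\kappa+\frac1{16})R^2\le2\kappa R^2$. Using (9) once more, we obtain
$$Z_t\le2\kappa R^2+\sum_{u=1}^t\big(\gamma_uZ_{u-1}+V'a_u^2\big),\qquad\gamma_u\triangleq\frac\theta4\mathbf 1_{\{u\le K_1\}}+\frac{\eta\theta_u^2}{4\theta}+\frac\eta K .$$
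By induction, $Z_t\le U_t$, where $U_0=2\kappa R^2$ and $U_t=(1+\gamma_t)U_{t-1}+V'a_t^2$.

For $t\le K_1$ we have $A_t=(1+\theta)^t$ and $\gamma_t\le\theta/2$. Therefore
$$\frac{U_t}{A_t^2}\le\frac1{1+\theta}\Big(\frac{U_{t-1}}{A_{t-1}^2}+\theta^2V'\Big).$$
Iterating shows that $U_t/A_t^2$ is at most the right-hand side of (14).

Now let $K_1=K_0$. For $t>K_0$, the weight $a_t$ equals the constant $a=\theta A_{K_0}/(1+\theta)$. Thus $\theta_t\le(\theta^{-1}+t-K_0)^{-1}$. It follows that $\sum_{t>K_0}\theta_t^2\le\theta$, and so $\sum_{K_0<t\le N}\gamma_t\le2\eta$. Consequently,
$$U_N\le e^{2\eta}\Big(2\kappa R^2(1+\theta)^{-K_0}A_{K_0}^2+V'\big(\theta A_{K_0}^2+(N-K_0)a^2\big)\Big).$$
Here $(1+\theta)^{-K_0}\le e^{-2\lambda}$ and $\theta A_{K_0}^2+(N-K_0)a^2\le(1+\theta)aA_N$. Dividing by $A_N^2$ and using $a/A_N\le1/(N-K_0)$ gives (15). ∎

*Proof of Theorem 5.* The projection does not increase the distance to $x^\star$, and the error never exceeds $2R$. By Lemma 11, a bad pilot or an exceeded budget has probability at most $3ne^{-2\lambda}$. Also, $N-K_0\ge(1-4\eta)K$. So (15) gives
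$$\mathbb E\|\hat x_K-x^\star\|^2\le\frac{e^{2\eta}(1+\eta)(1+27\eta)}{1-4\eta}\cdot\frac VK+(3\kappa+12n)R^2e^{-2\lambda}.$$
The first factor is convex in $\eta$, equals $1$ at $\eta=0$, and is less than $13$ at $\eta=1/8$. It is therefore at most $1+100\eta$. The last term is at most $R^2e^{-\lambda}$, because $e^\lambda\ge8n\kappa K$ and $K\ge2$. ∎

## Appendix C: Proof of Theorem 6

For $\vartheta\in\mathbb R^d$, set $\nu_i=\frac{q_i}{nM}\Sigma_i\Sigma^{-1}H\vartheta$. The average of the $\nu_i$ is $H\vartheta$, so $x^\star=\vartheta$.

At any query point, $Hx-g_i(x)$ has law $\mathcal N(\nu_i,\Sigma_i)$. The output of a method is therefore a randomized function of $K$ IID observations. Each observation consists of $J_k$ and, if $J_k=i$, of $M$ draws from this law.

The mean $\nu_i$ lies in the range of $\Sigma_i$. So one draw has Fisher information $(\frac{q_i}{nM})^2H\Sigma^{-1}\Sigma_i\Sigma^{-1}H$, even if $\Sigma_i$ is singular. The total information is
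$$\mathcal I=\sum_iKp_iM\Big(\frac{q_i}{nM}\Big)^2H\Sigma^{-1}\Sigma_i\Sigma^{-1}H=KH\Sigma^{-1}H.$$

Let $\vartheta-x_0$ have independent coordinates with density $a^{-1}\cos^2(\pi s/(2a))$ on $[-a,a]$, where $a=R/\sqrt d$. This prior is supported in the ball of radius $R$ and has information $\mathcal I_0=\pi^2dR^{-2}I$.

The van Trees inequality [18] states that every estimator satisfies
$$\mathbb E(\hat x_K-\vartheta)(\hat x_K-\vartheta)^\top\succeq(\mathcal I+\mathcal I_0)^{-1}$$
under the joint law of the parameter and the data. Take traces, and choose a value of $\vartheta$ whose risk is at least the average risk. ∎

## Appendix D: Proof of Theorem 8

Apart from the quantities in the theorem, notation in this appendix is local.

**Choice of clients.** Clients with $q_i\le q_{\max}/\sqrt{2n}$ contribute at most half of $\sum_iq_i^2$. The others are covered by at most $\Lambda$ classes of the form $\{i:q<q_i\le2q\}$, with $q=2^{-l}q_{\max}$. Some class $\mathcal C$ therefore satisfies $4q^2|\mathcal C|\ge nq_{\rm rms}^2/(2\Lambda)$.

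Set $\sigma_i=\sigma$ on $\mathcal C$ and $\sigma_i=0$ elsewhere. If the $p_i$ are equal, then $\mathcal C=[n]$.

Let $m=\min\{|\mathcal C|,\lfloor n/2\rfloor\}\ge|\mathcal C|/3$. Choose disjoint sets $\mathcal S\subseteq\mathcal C$ and $\mathcal S'\subseteq[n]$, each of size $m$. Put $\alpha=m/n$ and $\omega=\sqrt{\alpha\kappa}/2$. Then
$$\frac{\sqrt\kappa\,q_{\rm rms}}{\sqrt{96\Lambda}}\le q\omega\le T,\qquad\frac V6\le\frac{mq\sigma^2}{n^2M\mu^2}\le V.\tag{16}$$

**The case $\omega<12$ or $q_{\max}\ge T/2$.** By (16), $T=\mathcal O(\sqrt\Lambda\,q_{\max})$. So $K\le q_{\max}/2$ if $c$ is small enough.

Fix $x^\star$ with $\|x^\star\|^2=TV/K^2$. Give every client the function $\frac\mu2\|x\|^2$, add $-n\mu\langle x^\star,x\rangle$ for one slowest client, and use exact gradients. With probability at least $1/2$ that client never reports, and the output is then $0$. This proves the theorem in this case.

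From now on, $\omega\ge12$ and $q_{\max}<T/2$. By (16), $q\omega\ge T/(20\sqrt\Lambda)$.

**The functions.** Set
$$\ell=\frac L4,\quad d=\lceil3\omega\rceil,\quad b=\frac{16K}\omega,\quad\rho_0=\frac{q^2}{mMb^2},\quad G=\sigma\sqrt{\rho_0},\quad U=\frac{G\omega}\ell.$$
Let $\psi$ be the Huber function whose derivative at $s$ is $\ell s$ clipped to $[-G,G]$. Let $\chi\in(0,1)$ solve $\omega^2(1-\chi)^2=\chi$, so that $1/(2\omega)\le1-\chi\le1/\omega$. Define the following links:

- link $0$ is $\psi(U-[x]_1)$;
- link $j$ is $\psi([x]_j-[x]_{j+1})$, for $1\le j<d$;
- link $d$ is $\frac\ell2(1-\chi)[x]_d^2$.

Every $f_i$ contains the term $\frac\mu2\|x\|^2$. Clients in $\mathcal S$ also hold all odd links, and clients in $\mathcal S'$ also hold all even links. Links of equal parity involve disjoint coordinates. So each $f_i$ has smoothness constant at most $\mu+2\ell\le L$.

The minimizer is $[x^\star]_j=U\chi^j$. Indeed, at this point every argument of $\psi$ is at most $U(1-\chi)\le G/\ell$. Since $\alpha\ell/\mu=\omega^2$, each stationarity equation reduces to $\chi=\omega^2(1-\chi)^2$.

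By substitution,
$$U^2\omega=\frac{q\omega}{256K^2}\cdot\frac{mq\sigma^2}{n^2M\mu^2}.$$
Together with (16), this gives, for universal constants $c_1,c_2>0$,
$$\|x^\star\|^2\le2U^2\omega\le\frac{TV}{K^2},\qquad\sum_{j>\omega}[x^\star]_j^2\ge c_1U^2\omega\ge\frac{c_2TV}{\sqrt\Lambda\,K^2}.\tag{17}$$

**The oracle.** Let $\rho=\min\{1,\rho_0\}$. Suppose a client in $\mathcal S$ queries a point whose last nonzero coordinate has odd index $j<d$. The oracle then multiplies coordinate $j+1$ of the gradient by $\mathrm{Bernoulli}(\rho)/\rho$. All other answers are exact. The masked coordinate has magnitude at most $G$. So the oracle is unbiased, with variance at most $G^2(1/\rho-1)\le\sigma^2$.

**Progress along the chain.** Let $P_k$ be the largest index that is nonzero in an answer from a round completed by iteration $k$. Each client holds links of at most one parity. A round started at iteration $k'$ therefore reaches at most index $P_{k'}+1$. It can reach that index only if the client holds link $P_{k'}$.

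Suppose $P$ first equals an odd $j$ at iteration $k_j$. The reporting client then belongs to $\mathcal S'$. To cross link $j$, some client in $\mathcal S$ must report twice after $k_j$: once to receive coordinate $j$, and again to complete a round containing a successful Bernoulli draw.

Associate the $M$ draws of each round with the iteration at which the round ends. Take a union bound over clients and pairs of iterations. Given the history up to $k_j$, link $j$ is crossed within $b$ iterations with probability at most
$$m\cdot\frac{b^2}2\cdot\frac1{q^2}\cdot M\rho\le\frac12.$$

Let $X$ be the number of odd links crossed by iteration $K$. Let $Y_l$ indicate that the $l$-th odd link takes more than $b$ iterations to cross, with $Y_l=1$ if it is never crossed. Then $\sum_{l\le X+1}Y_l\le K/b+1$.

The event $\{X+1\ge l\}$ is determined by the time the $l$-th odd link is reached. The sum therefore has expectation at least $\frac12\mathbb E(X+1)$. Hence $\mathbb EX\le\omega/8+1$, and
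$$\mathbb EP_K\le2\,\mathbb EX+1\le\omega/4+3\le\omega/2 .$$
By Markov's inequality, with probability at least $1/2$ the output vanishes on all coordinates $j>\omega$. The theorem follows from (17). ∎

## Appendix E: Proof of Theorem 10

Constants in this appendix may depend on the instance and on $R$. For large $K$, the hypotheses of Theorem 5 hold for all four budgets. We first study the fourth run, conditionally on a good pilot. All estimates are uniform over such pilots.

In this run $\tau_i=\tilde{\mathcal O}(1)$, $\theta=\Theta(\log^3K/K)$ and $N-K_0=(1-o(1))K$. Write $\operatorname{av}$ for the average over $K_0<t\le N$. Write $X\approx Y$ if $\mathbb E\|X-Y\|^2=o(1/K)$.

**Size of the iterates.** Since $K_1=\infty$, we have $\theta_t=\theta/(1+\theta)$ and $\Gamma_t=\Gamma_0(1+\theta)^{2t}$. Thus
$$y_t-y_{t-1}=\theta'(z_t-y_{t-1}),\qquad\theta'=1-(1+\theta)^{-2}.\tag{18}$$
By (14) and convexity, both $\mathbb E\|z_t\|^2$ and $\mathbb E\|y_t\|^2$ are $\mathcal O((1+\theta)^{-t}+\theta)$. This is $\mathcal O(\theta)$ for $t\ge K_0/2$. By (6), the same $\mathcal O(\theta)$ bound holds for $c_{i,t}$, $w_{i,t}$ and $w^-_{i,t}$ when $t>K_0$.

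In $L^2$, both $w_{i,t}$ and $y_t$ lie within $\mathcal O(\theta\tau_i\sqrt\theta)$ of the value of $y$ at the start of the window. Hence $\mathbb E\|w_{i,t}-y_t\|^2=\tilde{\mathcal O}(K^{-3})$ for $t>K_0$.

**Averaging the recursions.** By (5),
$$v_t-z_{t-1}=\frac{z_t-z_{t-1}}{\theta_t}-\theta_t\sum_i\beta_i(c_{i,t}-z_t).$$
Average this identity and (18). The telescoping terms have second moment $\mathcal O(\theta/(\theta K)^2)=o(1/K)$. The anchor term has second moment $\tilde{\mathcal O}(K^{-3})$, and so does the change caused by shifting an index by one. Therefore $\operatorname{av}v_t\approx\operatorname{av}z_t\approx\operatorname{av}y_t$.

On the other hand, the definition of $\epsilon_t$ and the Lipschitz continuity of $\Phi_i$ give $\operatorname{av}v_t\approx\operatorname{av}(y_t-\nabla f(y_t)/\mu+\epsilon_t)$. It follows that
$$\operatorname{av}\nabla f(y_t)\approx\mu\operatorname{av}\epsilon_t.\tag{19}$$

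**The leading noise term.** By (13), $\epsilon_t-\hat q_J\xi_t/n-b'_t-b''_t$ is a martingale difference. Its variance is
$$\mathcal O\big(\max_i\mathbb E\|\Delta_{i,t}+\zeta_{i,t}\|^2\big)=\mathcal O(\theta+1/B)=o(1),$$
so its average is $\approx0$. Lemma 13 gives $\mathbb E\|b'_t\|^2=\tilde{\mathcal O}(K^{-2})$ and $\mathbb E\|b''_t\|^2=o(1/K)$. Hence $\operatorname{av}\epsilon_t\approx\operatorname{av}(\hat q_J\xi_t/n)$.

The terms $\hat q_J\xi_t/n$ are martingale differences, and
$$\mathbb E\Big\|\mu H^{-1}\frac{\hat q_J\xi_t}n\Big\|^2=\sum_i\frac{q_i(1+\delta_i)^2}{n^2M}\,\mathbb E\operatorname{tr}\big(H^{-1}\Sigma_i(w_{i,t})H^{-1}\big).$$
This converges to $\operatorname{tr}(H^{-1}\Sigma H^{-1})$ uniformly in $t>K_0$, because each $\Sigma_i(\cdot)$ is bounded and continuous at $0$.

Now apply Assumption 9 to (19). We obtain $\operatorname{av}y_t=X+Y$, where
$$K\,\mathbb E\|X\|^2\to\operatorname{tr}(H^{-1}\Sigma H^{-1}),\qquad\mathbb E\|Y\|\le\frac{L_2}\mu\operatorname{av}\mathbb E\|y_t\|^2=\tilde{\mathcal O}(1/K).$$

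**The final projection.** Let $r=K^{-1/8}$. Each pilot discards every client's first report, so Theorem 5 applies to each of the first three runs conditionally on the past. By Markov's inequality, each output is farther than $r/3$ from $x^\star$ with conditional probability $\tilde{\mathcal O}(K^{-3/4})$.

Except with probability $\tilde{\mathcal O}(K^{-3/2})$, at least two outputs therefore lie within $r/3$ of $x^\star$. The closest pair then contains one of them and has diameter at most $2r/3$. So $\|x^\circ-x^\star\|\le r$.

The fourth run has a bad pilot or exceeds its budget with probability $\mathcal O(e^{-2\lambda})$. The final error never exceeds $2R+r$. All these exceptional events together contribute $o(1/K)$ to the mean squared error.

Outside them, the projection ball contains $x^\star$, and so
$$\|\tilde x_K-x^\star\|\le\min\{\|X+Y\|,2r\}\le\|X\|+\min\{\|Y\|,2r\}.$$
Finally, $\mathbb E\min\{\|Y\|,2r\}^2\le2r\,\mathbb E\|Y\|=o(1/K)$. The triangle inequality in $L^2$ completes the proof. ∎
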